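\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\eps}{\epsilon}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}

\title{Parallel Batch-Dynamic $(c+1)$-Orientation\\ in Almost Constant Amortized Work for Constant Arboricity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges of a graph of arboricity $c$ can be oriented so that every out-degree is at most $c$, but keeping this bound under edge insertions and deletions can force linearly many flips per update. The smallest bound one can hope to maintain quickly is therefore $c+1$. The best published update time for it is $\tilde O(n^{5/7})$. Recent algorithms with sublogarithmic update time need out-degree a large multiple of $c$.

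We show that one unit of slack is enough for almost constant time. For every constant $c$, given as a bound on the arboricity over the update sequence, we maintain a $(c+1)$-orientation deterministically in $(\log^*n)^{O(\log^*n)}$ amortized time per update. This is below every fixed iterated logarithm, and it matches the known $\Omega(2^{\log^*n})$ lower bound up to a factor $O(\log\log^*n)$ in the exponent. On planar graphs it gives out-degree $4$, where out-degree $3$ needs $\Omega(n)$ flips. For arbitrary $c$ and constant $\eps>0$, the same time suffices for out-degree $\lceil(1+\eps)c\rceil$.

Both results hold in the parallel batch-dynamic setting, with the same bound on expected amortized work and $O(\log^3n)$ span per batch with high probability, against an adaptive adversary. They improve both the out-degree $(6+\eps)c$ and the $O(\log n)$ work of the amortized algorithm of Blelloch et al.\ (2026).
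\end{abstract}

\section{Introduction}

A \emph{$k$-orientation} of an undirected graph directs its edges so that no vertex has more than $k$ out-edges. Every graph of arboricity $c$ has a $c$-orientation. In the dynamic problem, introduced by Brodal and Fagerberg~\cite{BF99}, edges are inserted and deleted, the arboricity stays below a known bound $c$, and the algorithm may \emph{flip} edges after each update. The question is how small the out-degree and the update time can be at the same time.

Brodal and Fagerberg obtained out-degree $O(c)$ with $O(\log n)$ amortized flips. Their algorithm is competitive with any offline strategy whose out-degree is smaller by a constant factor exceeding two, so better offline strategies give better running times. Such strategies were found only recently. Hiken and Wein~\cite{HW26} proved a bound of $O(c\log\log n)$, and Dhulipala~\cite{D26} removed the factor $c$. Domingues, Erman, Nguyen and Solomon~\cite{DENS26} reached time $2^{2^{O(k)}}\log^{(k+1)}n$ at out-degree $2^{2^{O(k)}}c$, for every $k\ge1$. In the other direction, Dhulipala and Gowda~\cite{DG26} showed that every constant out-degree bound requires $\Omega(2^{\log^*n})$ amortized flips, even on forests.

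Algorithms with out-degree close to $c$ are much slower. Out-degree $(1+\eps)c+2$ can be maintained in polylogarithmic worst-case time~\cite{CR22,CCH24}. Out-degree exactly $c$ requires $\Omega(n/c^2)$ amortized flips~\cite{BF99}, and out-degree $3$ on planar graphs requires $\Omega(n)$~\cite{CHRT22}. For the first value that is not ruled out, $c+1$, Christiansen, Holm, Rotenberg and Thomassen~\cite{CHRT22} achieve update time $\tilde O(n^{5/7})$ when $c$ is polylogarithmic.

In the \emph{parallel batch-dynamic} setting, a whole batch of updates must be processed in polylogarithmic span. Liu et al.~\cite{LSY22} maintain out-degree $(4+\eps)c$ with $O(\log^2n)$ amortized work per update. Blelloch, Brady, Dhulipala, Fineman, Gowda and Hutton~\cite{BBD26} parallelized the Brodal--Fagerberg algorithm without increasing its work, at the price of out-degree $(6+\eps)c$. They ask whether orientations can be maintained more efficiently when the arboricity is constant.

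We answer this for amortized algorithms almost completely. Write $\lambda=\max\{2,\log^*n\}$. For constant $c$, we maintain out-degree $c+1$ with $\lambda^{O(\lambda)}$ amortized work per update and polylogarithmic span. Together with the lower bounds above, this shows that the problem has a sharp threshold. Out-degree $c$ costs $\Omega(n)$ flips per update, while every larger constant out-degree costs between $2^{\Omega(\lambda)}$ and $2^{O(\lambda\log\lambda)}$. Table~\ref{tab} gives a comparison.

The proof has three parts. First, we show by linear programming duality that there is an offline \emph{fractional} orientation with load $(1+\eps)c$ that moves very little. Second, we follow it online and in parallel, losing only another factor $1+\eps$. Third, we round the fractional orientation dynamically, so that load slightly above $c$ becomes out-degree at most $c+1$. The rounding step uses the first two parts again, on an auxiliary graph that records its own choices.

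Our bounds are amortized and need the bound $c$ in advance. They do not replace worst-case algorithms~\cite{BB20,CCH24,BBD26}, or algorithms that adapt to the current arboricity~\cite{CCH24,LSY22,DDGW26}.

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c}
Max out-degree & Work per update & Parallel? & Citation\\\hline
$(2+\eps)c$ & $O(\log n)$ & & \cite{BF99}\\
$(4+\eps)c$ & $O(\log^2n)$ & \checkmark & \cite{LSY22}\\
$(6+\eps)c$ & $O(\log n)$ & \checkmark & \cite{BBD26}\\
$O(c)$ & $O(\log\log n)$ & \checkmark & \cite{D26}\\
$2^{2^{O(k)}}c$ & $2^{2^{O(k)}}\log^{(k+1)}n$ & & \cite{DENS26}\\
$(1+\eps)c+2$ & $O(\log^3n\log c)$, worst case & & \cite{CCH24}\\
$c+1$, polylogarithmic $c$ & $\tilde O(n^{5/7})$ & & \cite{CHRT22}\\\hline
$c+1$, constant $c$ & $(\log^*n)^{O(\log^*n)}$ & \checkmark & Cor.~\ref{cor:main}\\
$\lceil(1+\eps)c\rceil$, any $c$ & $(\log^*n)^{O(\log^*n)}$ & \checkmark & Thm.~\ref{thm:main}
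\end{tabular}
\caption{Selected bounds, for constant $\eps$. Our bounds are amortized. They are deterministic on one processor and hold in expectation in parallel.}
\label{tab}
\end{table}

\section{Technical Overview}

Our main result needs only that the graph always has a $c$-orientation, which is weaker than having arboricity at most $c$. As in~\cite{BBD26,D26}, a deletion supplies a pointer to its edge.

\begin{theorem}\label{thm:main}
Let an integer $c\ge1$ and $\eps\in(0,1/2]$ be given. Consider an initially empty simple graph on $n$ vertices that receives batches of edge insertions and deletions from an adaptive adversary, and that has a $c$-orientation after every batch. After $O(n)$ initialization, an explicit $\lceil(1+\eps)c\rceil$-orientation can be maintained with
\begin{itemize}
\item $\lambda^{O(\lambda\log^2(1/\eps))}$ amortized flips per update on every execution,
\item the same bound on the expected amortized work per update, and
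\item $O(\eps^{-3}\log^3n)$ span per batch with high probability (whp).
\end{itemize}
On one processor the algorithm is deterministic, with the same bound on its amortized update time.
\end{theorem}

Taking $\eps=1/(2c)$ gives the following.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, a $(c+1)$-orientation can be maintained with amortized work $\lambda^{O(\lambda)}$ per update if $c$ is constant, and $n^{o(1)}$ if $c$ is polylogarithmic in $n$. In both cases the span is polylogarithmic whp.
\end{corollary}

\subsection{The Offline Strategy}

A \emph{fractional orientation} $x$ splits each edge $e=uv$ into nonnegative \emph{shares} with $x(e,u)+x(e,v)=1$. The \emph{load} of a vertex is the sum of its shares. When $x$ is replaced by $x'$, each edge present in both contributes $|x(e,u)-x'(e,u)|$ to the \emph{movement}. In the next three theorems, graphs are loopless multigraphs of size $n^{O(1)}$, and $1/\eps$, $2^J$ and $d$ are at most $n^{O(1)}$.

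\begin{theorem}\label{thm:offline}
Let $\eps\in(0,1/2]$. Let $G_1,G_2,\dots$ be graphs with $c$-orientations, produced from the empty graph by batches containing $m$ updates in total. They have fractional orientations with loads at most $(1+\eps)c$ and total movement $(\lambda/\eps)^{O(\lambda)}m$.
\end{theorem}

In the dual linear program, each vertex has a price that varies over time. An edge pays the price of the endpoint that owns it, and pays one unit to change owner. If changes were free, an edge would always pay the smaller price, and a $c$-orientation of each snapshot would bound the total by $c$ times the sum of all prices. The difficulty is that the prices of two endpoints may alternate in time without ever coinciding. We \emph{smooth} each price sequence, without looking at the graph and almost without changing its total, so that alternating sequences come to coincide.

The smoothing places a binary tree on the time axis and recurses on the depths along its paths. Trees over time appear in~\cite{HTZ14,HW26,D26}. The idea of reading depth as time is due, for this problem, to Domingues et al.~\cite{DENS26}. A similar domain reduction is used for private interior points~\cite{BNSV15}, and the inspection schedules of~\cite{DG26} can be viewed as dual solutions. We add two things. One is an accounting that counts each unit of price essentially once across all levels. The other is a stronger induction hypothesis, which lets us join smoothed sequences cheaply.

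\subsection{The Online Fractional Algorithm}

We use \emph{cost} for an amortized bound on the number of steps that holds on every execution; Section~\ref{sec:prelim} gives the definition.

\begin{theorem}\label{thm:frac}
Let $\eta=2^{-J}\le1/16$. In a batch-dynamic graph that always has a $c$-orientation, for a given $c$, one can maintain a fractional orientation whose shares are multiples of $\eta$ and whose loads are at most $(1+9\eta)c$. The cost is $(\lambda/\eta)^{O(\lambda)}$, and the span is $O(\eta^{-3}\log^2n)$ whp.
\end{theorem}

As in~\cite{SW20,CCH24}, each edge is cut into small units. An overloaded vertex gives away one unit of every edge it holds, in place of the whole edge as in~\cite{BF99}. A quadratic potential shows that this is competitive with the offline strategy. Competitive movement with $1+\eps$ augmentation is known for general packing and covering constraints~\cite{BBLS23}; here we also need bounds on work and span. The static repair step that ends long cascades in~\cite{BBD26} would add $\Omega(c)$ to the load. We instead stop after $O(\eta^{-3}\log n)$ rounds and output an average over the rounds.

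\subsection{Rounding}

\begin{theorem}\label{thm:round}
Let $J\ge10$ and $d\ge2$. Consider a batch-dynamic graph of maximum degree at most $d$, with a changing fractional orientation whose shares are multiples of $2^{-J}$. One can maintain an orientation such that, for every vertex $v$ and integer $k$,
\[
\load(v)\le k+2^{-10}\quad\Longrightarrow\quad d^+(v)\le k+1 .
\]
The cost is $\lambda^{O(\lambda J\log d)}$ per changed edge or share, and the span is $O(J\log d\log^3n)$ whp.
\end{theorem}

\para{Why is out-degree $c+1$ hard} The standard method rounds one bit at a time, by orienting the edges with an odd share along trails; see~\cite{Coh95} and, in the dynamic setting,~\cite{BKSW24}. Two obstacles arise.

First, trails must be short to be updated quickly. Each cut in a trail overloads some vertex, so different cuts need different vertices. This is a dynamic problem of choosing distinct representatives. As in distributed splitting algorithms~\cite{GHK20,BGK19}, we reduce it to sinkless orientation. We then observe that the \emph{currently chosen} representatives form a sparse graph which changes only $O(1)$ times per update, even during long chains of reassignments. Theorem~\ref{thm:frac}, applied to that graph, tells us which reassignments make progress.

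Second, the errors of the successive bits add up to $1+\frac12+\frac14+\cdots$, which yields only $c+2$. We arrange that every vertex has one stage in which a neighbor pays for its cuts. This small saving brings the bound down to $c+1$.

\section{Preliminaries}\label{sec:prelim}

\para{Model and primitives} We use the binary fork-join model. Prefix sums, filtering, semisorting and list ranking take linear expected work and $O(\log n)$ span whp~\cite{GSSB15,BFGS20}. Sets are stored in the bags of~\cite{BBD26}, which insert, delete by pointer, or retrieve $b$ elements in $O(b)$ work and $O(\log n)$ span. Our semisort keys are pointers to records, so on one processor all of these primitives run deterministically in linear time.

\para{Cost} A data structure has \emph{cost} $w$ if, starting from the empty input, every execution with $m$ input changes takes $O(wm)$ steps. A call to a primitive counts as many steps as it handles elements. Such a structure makes $O(wm)$ changes to its output and does $O(wm)$ expected work. Costs multiply when the output of one structure is the input of the next. The bound holds for all outcomes of the random choices. Hence it holds against an adaptive adversary, and fixing the choices arbitrarily gives a deterministic sequential algorithm.

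\para{Edge orientations} We write $d^+(v)$ for the out-degree of $v$ and $[T]$ for $\{1,\dots,T\}$. Logarithms are binary, and $a^+=\max\{a,0\}$ for a real number $a$. A reinserted edge counts as a new edge, so the \emph{lifetime} of an edge is an interval. If $G$ has a $c$-orientation, then every vertex set $S$ spans at most $c|S|$ edges. Charging each edge to its tail also gives, for nonnegative vertex weights $w$,
\begin{equation}\label{eq:sparse}
\sum_{uv\in E(G)}\min\{w(u),w(v)\}\le c\sum_v w(v).
\end{equation}

\para{Masses} A \emph{mass} is a function $A:[T]\to\mathbb R_{\ge0}$. We write $A(I)=\sum_{t\in I}A(t)$ and $|A|=A([T])$. The smallest interval containing the support of $A$ is $\hull(A)$. We write $Z\preceq A$ if $Z(I)\le A(I)+1$ for every interval $I$.

\section{An Offline Strategy with Load $(1+\eps)c$}

This section derives Theorem~\ref{thm:offline} from the following lemma, which is proved in Section~\ref{sec:smooth}.

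\begin{lemma}[Smoothing]\label{lem:smooth}
Let $T,N\le n^{O(1)}$ and $\eps\in(0,1/2]$. There are a number $\sigma=(\lambda/\eps)^{O(\lambda)}$ and a map $U$ from masses on $[T]$ of total at most $N$ to masses on $[T]$ such that $|U(A)|\le(1+\eps/4)|A|$, and whenever $Z\preceq A$ and $Z\preceq A'$,
\[
\sum_{t\in\hull(Z)}\min\{U(A)(t),U(A')(t)\}\ge(1-\eps/4)|Z|-\sigma .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Let $m_0=n^{O(1)}$ bound the number of edges in a snapshot. Discard empty batches. A batch has at most $2m_0$ updates, so we can cut the sequence into blocks of at most $3m_0$ updates, all but the last having at least $m_0$. We treat each block separately. A block after the first inherits at most $m_0$ edges, and entering it costs movement at most $m_0$. Both are charged to the previous block. It therefore suffices to show that a block with $T$ snapshots and $\mu$ distinct edges, where $T,\mu\le n^{O(1)}$, needs movement at most $2\sigma\mu$.

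Minimizing the movement subject to $\load_t(v)\le(1+\eps)c$ for all $t,v$ is a feasible linear program. By strong duality there are masses $y_v$ on $[T]$, with $Y=\sum_v|y_v|$, such that its optimum is
\begin{equation}\label{eq:dual}
\mathrm{OPT}=\min_x\Big(\operatorname{movement}(x)+\sum_{t,v}y_v(t)\load_t(v)\Big)-(1+\eps)cY .
\end{equation}
Here $x$ ranges over all sequences of fractional orientations. Substituting $c$-orientations gives $0\le\mathrm{OPT}\le\mu T-\eps cY$. So we may apply Lemma~\ref{lem:smooth} with $N=\mu T/\eps$.

Fix an edge $e=uv$. A \emph{schedule} for $e$ picks an owner $o(t)\in\{u,v\}$ at each time in its lifetime. It pays $y_{o(t)}(t)$ at time $t$, and pays $1$ for each change of owner. Let $\mathrm{opt}_e(t)$ be the least amount a schedule pays up to time $t$, and put $Z_e(t)=\mathrm{opt}_e(t)-\mathrm{opt}_e(t-1)$. Then $Z_e$ is a mass supported on the lifetime of $e$, and the minimum in~\eqref{eq:dual} is at most $\sum_e|Z_e|$.

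A schedule may switch to $u$ at the start of any interval and stay there. Hence $Z_e\preceq y_u$, and likewise $Z_e\preceq y_v$. Lemma~\ref{lem:smooth} and~\eqref{eq:sparse} give
\[
(1-\eps/4)\sum_e|Z_e|\le\sigma\mu+\sum_t\sum_{uv\in E(G_t)}\min\{U(y_u)(t),U(y_v)(t)\}\le\sigma\mu+(1+\eps/4)cY .
\]
Thus $\sum_e|Z_e|\le2\sigma\mu+(1+\eps)cY$, and $\mathrm{OPT}\le2\sigma\mu$.
\end{proof}

\section{The Smoothing Lemma}\label{sec:smooth}

Fix an integer $R$ larger than a suitable absolute constant. Put
\[
\delta=R^{-2},\qquad T_0=2,\qquad T_k=2^{T_{k-1}},\qquad \sigma_k=R^{7(k+1)} .
\]
For $k\le R$ we have $\sigma_k\le2^{R^2}\le T_R$ and $(1+\delta)^k\le1+2/R$.

A \emph{source} of level $k$ is a mass on $[T_k]$ of total at most $T_R$. A \emph{collage} $\cB$ of level $k$ is a partition of $[T_k]$ into intervals $I_1,\dots,I_p$, called \emph{pieces}, with a source $A_i$ for each. The \emph{mass of the collage} is the function $B$ that equals $A_i$ on $I_i$. The next lemma says that a collage can reuse the smoothings of its sources, at the price of a \emph{patch} $X_k$.

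\begin{lemma}\label{lem:collage}
For $0\le k\le R$ one can assign a mass $U_k(A)$ to each source and a mass $X_k(\cB)$ to each collage of level $k$ so that the following hold. Write $W_k(\cB)(t)=X_k(\cB)(t)+U_k(A_i)(t)$ for $t\in I_i$.
\begin{enumerate}
\item[(S1)] $|U_k(A)|\le(1+\delta)^k|A|$.
\item[(S2)] If $p=1$, then $X_k(\cB)=0$. If $s\ge R^2$ and all $|A_i|\le2^s$, then $|X_k(\cB)|\le\sigma_k\,p^{k+1}s^{2k^2}$.
\item[(S3)] If collages $\cB,\cB'$ have masses $B,B'$, and $Z\preceq B$ and $Z\preceq B'$, then
\[
\sum_{t\in\hull(Z)}\min\{W_k(\cB)(t),W_k(\cB')(t)\}\ge(1-k\delta)|Z|-\sigma_k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Take the least $k$ with $T_k\ge T$, so $k=O(\lambda)$. Take $R=O(\lambda/\eps)$ with $R\ge\max\{k,8/\eps\}$ and $T_R\ge N$. Pad each mass with zeros, let $U$ be $U_k$ restricted to $[T]$, and apply (S3) to collages with one piece.
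\end{proof}

We prove Lemma~\ref{lem:collage} by induction on $k$. For $k=0$, take $U_0(A)=A$ and $X_0=0$. Then (S3) holds because $\min\{B(t),B'(t)\}\ge Z(t)-1$ at each of the two points. For the rest of the section let $k\ge1$, and put
\[
C=\sigma_{k-1},\qquad M=R^6C,\qquad\text{so that }\sigma_k=RM .
\]

\subsection{Slots and Profiles}

Consider the complete binary tree with leaves $[T_k]$, and identify each node with its interval of leaves. The depths of the non-root nodes form the set $[T_{k-1}]$. All paths in this section go downward.

The \emph{left gap} $g(x)$ of a non-root node $x$ is its left sibling if it has one, and is empty otherwise. The left gaps along a path are disjoint, and their union is an interval. For a mass $A$, the \emph{$A$-profile} of a path is the mass on $[T_{k-1}]$ with value $\min\{C+1,A(g(x))\}$ at the depth of each non-root node $x$ of the path, and zero elsewhere.

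We build $U_k$ and $X_k$ by putting weights on \emph{slots}. Each slot has a position in $[T_k]$, and the resulting mass at $t$ is the total weight of the slots positioned at $t$.
\begin{itemize}
\item Every node has a \emph{center slot}. It is positioned at the first point of the right child, or at the node itself if it is a leaf.
\item Every non-root node $x$ has a \emph{left slot} at $\min x$ and a \emph{right slot} at $\max x$.
\end{itemize}
To \emph{lay} a mass on $[T_{k-1}]$ along a path means to add its value at each depth to the left slot of the path's node at that depth, if there is one. We describe everything for left gaps and left slots. The mirror image of each construction is also carried out with right gaps and right slots, and all totals below include both sides.

Suppose the children of $x$ have masses $a,b$ under $Z$, or under $A$, respectively. Define
\[
f_Z(x)=\min\{a,b,M,(a+b-M)^+\},\qquad F_A(x)=\min\{a+1,b+1,M,(a+b+1-M)^+\}.
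\]
At a leaf, put $f_Z(x)=(Z(x)-M)^+$ and $F_A(x)=(A(x)+1-M)^+$. If $Z\preceq A$, then $f_Z\le F_A$. At an internal node, $f_Z(x)=\min\{a,M\}+\min\{b,M\}-\min\{a+b,M\}$. So the sum over all nodes telescopes:
\begin{equation}\label{eq:tele}
\sum_xf_Z(x)=|Z|-\min\{|Z|,M\}.
\end{equation}
Center slots will account for the part of $f_Z(x)$ above $C$, and the recursion for the rest. Accordingly, let $D_A(x)=(F_A(x)-C)^+$.

\subsection{Smoothing a Source}

Fix a source $A$. A node is \emph{heavy} if $A(x)\ge M-1$, and \emph{light} otherwise. The \emph{rank} of a heavy node is $\lfloor\log(A(x)/(M-1))\rfloor$. At most one child of a node has the same rank as the node. So the heavy nodes split into maximal paths of equal rank, which we call \emph{strands}. The top nodes of the strands of rank $r$ are disjoint, so there are at most $2^{-r}|A|/(M-1)$ such strands.

Let $Q$ be a strand of rank $r\ge R^3$, and put $s(r)=2^{r/(6R^2)}$. The \emph{stem} of $Q$ consists of $Q$ and all its ancestors of rank at most $s(r)/2$. Note that $r\le s(r)/2$. The stem defines a collage $\cC_Q$ of level $k-1$. It has one piece for each strand that the stem meets, consisting of the depths of their common nodes, and the source of this piece is the $A$-profile of that whole strand. The depths above and below the stem get the zero source.

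There are at most $s(r)/2+3\le s(r)$ pieces. Each source has total at most $2^{s(r)/2+2}M\le2^{s(r)}$. By (S2) at level $k-1$,
\begin{equation}\label{eq:stem}
|X_{k-1}(\cC_Q)|\le C\,s(r)^{3R^2}=C\,2^{r/2}.
\end{equation}

We define $U_k(A)$ by three contributions.
\begin{enumerate}
\item Put $D_A(x)$ on the center slot of every node $x$.
\item Along every strand, lay $U_{k-1}(P)$, where $P$ is the $A$-profile of the strand.
\item Along the stem of every strand $Q$ of rank at least $R^3$, lay $X_{k-1}(\cC_Q)$.
\end{enumerate}

\begin{proof}[Proof of (S1)]
Light nodes get no weight, so assume that the root is heavy. Let $\ell\le|A|/(M-1)$ be the number of minimal heavy nodes. Call a light node \emph{pendant} if its sibling is heavy. The minimal heavy nodes and the pendant nodes partition $[T_k]$.

A minimal heavy node $x$ has center weight at most $A(x)-(M-1)$. Each of the $\ell-1$ nodes with two heavy children has center weight at most $M-1$. Together these weights are at most the mass of the minimal heavy nodes.

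A pendant node of mass $b$ gives its parent center weight at most $(b+1-C)^+$, and adds $\min\{C+1,b\}$ to one profile. The sum of the two is $b$ if $b\le C-1$, and is at most $b+2$ otherwise. All other profile entries come from nodes with two heavy children, and total at most $2(C+1)\ell$. By~\eqref{eq:stem}, the stems contribute at most
\[
2\sum_{r\ge R^3}\frac{2^{-r}|A|}{M-1}\,C\,2^{r/2}\le\frac{2C|A|}{M-1}.
\]
Applying (S1) at level $k-1$ to the profiles, we get
\[
|U_k(A)|\le(1+\delta)^{k-1}\Big(1+\frac2{C-1}+\frac{4C+2}{M-1}\Big)|A|\le(1+\delta)^k|A|.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:stems}
Every path of heavy nodes splits into at most $R^3+2R$ subpaths, each contained in a strand or a stem.
\end{claim}

\begin{proof}
The nodes of rank below $R^3$ lie in at most $R^3$ strands. For the others, repeatedly take the lowest remaining node and remove the nodes that lie on the stem of its strand. The ranks $r_1,r_2,\dots$ of the nodes taken satisfy $r_{j+1}>s(r_j)/2$. Put $\rho_j=r_j/(6R^2)\ge R/6$. Then $\rho_{j+1}>2^{\rho_j}/(12R^2)\ge2^{\rho_j/2}\ge2\rho_j$, so $\rho_{j+2}\ge2^{\rho_j}$. A $(2R+1)$st node would have rank at least $T_R$, which is impossible because $|A|\le T_R$.
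\end{proof}

\subsection{Patching a Collage}

Fix a collage $\cB$ with mass $B$. A \emph{seam} is a pair of consecutive points in different pieces, so there are $p-1$ seams. A node is \emph{broken} if it contains a seam. We regard $W_k(\cB)$ as a weighting of slots: a slot positioned in $I_i$ gets its weight in $U_k(A_i)$ plus its weight in the patch. The patch has two parts.

\para{Center slots} If the center slot of $x$ is positioned in $I_i$, the patch puts $(D_B(x)-D_{A_i}(x))^+$ on it. Hence
\begin{equation}\label{eq:center}
\text{$W_k(\cB)$ gives the center slot of every node $x$ weight at least $D_B(x)$.}
\end{equation}

\begin{claim}\label{cl:center}
The patch puts total weight at most $6pM$ on center slots.
\end{claim}

\begin{proof}
Only broken nodes contribute, each at most $M$. Fewer than $p$ nodes have a seam between their two children, and fewer than $p$ have two broken children.

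Any other broken node $x$ has one broken child $x'$ and one child $x''$ inside some piece $I_i$. Its center slot is positioned in $I_i$, and $x'$ contains an endpoint of $I_i$. If $A_i(x')\ge M$, then $F_{A_i}(x)=\min\{B(x'')+1,M\}\ge F_B(x)$, and $x$ contributes nothing. Otherwise it contributes at most $\min\{M,A_i(x'')\}$.

For a fixed endpoint of a fixed $I_i$, the nodes of this last kind lie on one path. The highest contributes at most $M$. The children $x''$ of the others are disjoint subsets of the highest one's child $x'$, so together they contribute less than $M$. There are $2p$ endpoints, giving $4pM$ in total.
\end{proof}

\para{Side slots} For each seam, let $\pi$ be the path of non-root nodes that contain its right point. We call $\pi$ a \emph{seam path}, and we define a collage $\cC_\pi$ of level $k-1$ whose mass is the $B$-profile of $\pi$.

For each $i$, the nodes $x\in\pi$ with $\min x\in I_i$ form a subpath. All of them except the first have $g(x)\subseteq I_i$. Divide this subpath into pieces as follows.
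\begin{itemize}
\item The first node is a piece. Its source is its own $B$-profile.
\item The remaining nodes that are heavy for $A_i$ are grouped by their strand in $A_i$. The source of a group is the $A_i$-profile of that whole strand.
\item The remaining nodes that are light for $A_i$ form one piece. Its source is its own $B$-profile.
\end{itemize}
Call the sources of the first and third kinds \emph{fresh}. A fresh source has total at most $(C+1)+M\le2M$. Indeed, in the third kind, all gaps after the first lie inside $I_i$ and inside a node that is light for $A_i$.

Along $\pi$, the patch lays $X_{k-1}(\cC_\pi)$, and also $U_{k-1}(P)$ for every fresh source $P$.

\begin{proof}[Proof of (S2)]
If $p=1$, there are no seams and the patch is zero. In general, a path meets at most $s+1$ strands of $A_i$. So $\cC_\pi$ has at most $p(s+3)\le ps^2$ pieces, of which at most $2p$ are fresh. All its sources have total at most $2^s$. Claim~\ref{cl:center} and the induction hypothesis give
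\[
|X_k(\cB)|\le6pM+2p\Big(8pM+C(ps^2)^ks^{2(k-1)^2}\Big)\le24M\,p^{k+1}s^{2k^2}\le\sigma_k\,p^{k+1}s^{2k^2}.\qedhere
\]
\end{proof}

\subsection{Bounding the Overlap}

Call a path $S$ of non-root nodes \emph{covered by $\cB$} if there is a collage $\cC$ of level $k-1$ such that, at every depth of $S$,
\begin{itemize}
\item the mass of $\cC$ equals the $B$-profile of $S$, and
\item $W_{k-1}(\cC)$ is at most the weight that $W_k(\cB)$ gives the left slot of the node of $S$.
\end{itemize}
Subpaths of covered paths are covered. Given a mass $Z$, call a node \emph{large} if $Z(x)\ge M$.

\begin{claim}\label{cl:cover}
Let $Z\preceq B$. Apart from at most one node, every path of large non-root nodes splits into at most $R^3+2R+1$ subpaths covered by $\cB$.
\end{claim}

\begin{proof}
The broken nodes of the path form an initial segment, which lies on one seam path $\pi$. The path $\pi$ is covered, using $\cC_\pi$. The patch supplies $X_{k-1}(\cC_\pi)$ and the smoothings of the fresh sources. The smoothing of each strand of $A_i$ is supplied by $U_k(A_i)$, because the slots concerned are positioned in $I_i$.

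The first unbroken node is the exception. It lies inside some $I_i$. So all later nodes, their gaps and their slots lie in $I_i$. These nodes are heavy for $A_i$, since $A_i(x)=B(x)\ge Z(x)-1$. Split them by Claim~\ref{cl:stems}. A subpath of the stem of $Q$ is covered using $\cC_Q$. A subpath of a strand is covered using the one-piece collage of the strand's profile, whose patch is zero.
\end{proof}

For a path $S$ of non-root nodes, let $Z_S$ be the mass on $[T_{k-1}]$ with value $\min\{C,Z(g(x))\}$ at the depth of each $x\in S$, and zero elsewhere. The cap here is $C$, while profiles have cap $C+1$.

\begin{claim}\label{cl:cap}
If $Z\preceq B$ and $P$ is the $B$-profile of $S$, then $Z_S\preceq P$.
\end{claim}

\begin{proof}
Take a subpath of $S$, and suppose that $j$ of its nodes have $B(g(x))>C+1$. At each of these, $Z_S\le P-1$. The other nodes form at most $j+1$ runs. The gaps of a run form an interval, so on each run the total of $Z_S$ exceeds that of $P$ by at most $1$. The overall excess is at most $(j+1)-j=1$.
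\end{proof}

\begin{proof}[Proof of (S3)]
Assume $|Z|\ge M$, since otherwise the bound is trivial. The \emph{overlap} of a slot is the smaller of its weights in $W_k(\cB)$ and $W_k(\cB')$. A minimum of sums is at least the sum of the minima. So it suffices to bound the total overlap of the slots positioned in $\hull(Z)$.

If $f_Z(x)>0$, the center slot of $x$ is positioned in $\hull(Z)$. By~\eqref{eq:center}, its overlap is at least $(f_Z(x)-C)^+$.

Let $\ell\le|Z|/M$ be the number of minimal large nodes. Partition the large non-root nodes into at most $\ell$ paths. Apply Claim~\ref{cl:cover} to each path for both collages, and take the common refinement. Apart from at most two nodes, each path splits into at most $3R^3$ subpaths covered by both $\cB$ and $\cB'$.

Let $S$ be such a subpath. By Claim~\ref{cl:cap} and (S3) at level $k-1$, the left slots of $S$ at the depths in $\hull(Z_S)$ have total overlap at least $\alpha|Z_S|-C$, where $\alpha=1-(k-1)\delta$. These slots are positioned in $\hull(Z)$. Indeed, for such a node $x$, the gap of $x$ or of an ancestor has positive $Z$-mass and lies left of $\min x$, while $x$ itself has positive $Z$-mass.

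Let $\Pi$ be the sum of $\min\{C,Z(\text{sibling of }x)\}$ over all large non-root nodes $x$. Each sibling is a left gap or a right gap. Summing over both sides, the side slots in $\hull(Z)$ have overlap at least $\alpha\Pi-2\ell(3R^3+2)C$.

If $f_Z(x)>0$, then $x$ is large. Either it is a minimal large node, or it has a large child and $f_Z(x)$ is at most the $Z$-mass of that child's sibling. Hence $\sum_x\min\{f_Z(x),C\}\le\Pi+C\ell$. By~\eqref{eq:tele}, the total overlap is at least
\[
\alpha\sum_xf_Z(x)-(6R^3+5)C\ell\ \ge\ \alpha|Z|-M-\frac{6R^3+5}{R^6}|Z|\ \ge\ (1-k\delta)|Z|-\sigma_k.\qedhere
\]
\end{proof}

This completes the proof of Lemma~\ref{lem:collage}, and with it the proof of Theorem~\ref{thm:offline}.

\section{Parallel Batch-Dynamic Fractional Orientation}

In this section we prove Theorem~\ref{thm:frac}. Put $K=1/\eta$ and $\clip(z)=\min\{K,z^+\}$.

\subsection{Algorithm Description}

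Each edge $e=uv$ has integer \emph{balances} with $z(e,u)+z(e,v)=K$. The vertex $v$ \emph{holds} $h(e,v)=\clip(z(e,v))$ units of $e$, so the two holdings also sum to $K$. Let $h(v)=\sum_eh(e,v)$. Let $\rho=O(K^2\log n)$ be the integer from Lemma~\ref{lem:fire} below, and put $\tau=2K\rho$. A batch is processed as follows.
\begin{enumerate}
\item Apply the updates. A new edge gets balances $0$ and $K$.
\item Run $\tau$ rounds. In a round, all vertices with $h(v)>(K+4)c$ \emph{fire} simultaneously. When $v$ fires, every incident edge $e=uv$ has $z(e,v)$ decreased by one and $z(e,u)$ increased by one.
\item Replace every balance by its holding.
\item Let $a(e,v)$ be $1/(K\tau)$ times the sum of $h(e,v)$, taken at the start of each round in which $v$ does not fire. Output shares $x(e,v)\le(1+4\eta)a(e,v)$ that are multiples of $\eta$ and sum to one on each edge.
\end{enumerate}
The output does not affect the balances. Some vertices may still exceed the threshold after step~3, and they simply fire in the next batch.

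\subsection{Analysis}

\begin{lemma}\label{lem:fire}
No vertex fires more than $\rho=O(K^2\log n)$ times in a batch, regardless of the number of rounds.
\end{lemma}

\begin{proof}
Let $\kappa(v)$ be the number of times $v$ fires, and let $z_0\in[0,K]$ denote the balances after step~1. For $e=uv$, put $w(e,v)=\clip(z_0(e,v)-\kappa(v)+\kappa(u)+1)$. If $\kappa(v)\ge1$, then $w(e,v)$ bounds the holding of $v$ just before its last firing, so $\sum_ew(e,v)>(K+4)c$. Also $w(e,u)+w(e,v)\le K+2$, and $w(e,v)>0$ implies $\kappa(u)\ge\kappa(v)-K$.

Let $S_i=\{v:\kappa(v)\ge i\}$. For $i\ge1$, summing over $v\in S_i$ counts only edges inside $S_{i-K}$. Therefore $(K+4)c|S_i|\le(K+2)c|S_{i-K}|$. The sets shrink by a factor $1+\Omega(1/K)$ every $K$ indices, so they are empty after $O(K^2\log n)$ indices.
\end{proof}

\begin{lemma}\label{lem:out}
Step 4 can be carried out, and the output has loads at most $(1+9\eta)c$.
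\end{lemma}

\begin{proof}
In at least $\tau-2\rho$ rounds neither endpoint of $e=uv$ fires, so $a(e,u)+a(e,v)\ge1-\eta$. After multiplication by $1+4\eta$ the sum is at least $1+2\eta$. Round both terms down to multiples of $\eta$, and then reduce them until they sum to one. Since only rounds with $h(v)\le(K+4)c$ are counted, $\sum_ea(e,v)\le(1+4\eta)c$. Finally, $(1+4\eta)^2\le1+9\eta$.
\end{proof}

\begin{lemma}\label{lem:pot}
Over any sequence of batches with $m$ updates, the sum of $h(v)$ over all firings is at most $(\lambda/\eta)^{O(\lambda)}m$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:offline} with $\eps=\eta$ to the sequence of graphs that actually occurs, and let $x^*$ be the current offline orientation. For an edge $e$ and one of its endpoints $v$, write $z=z(e,v)$, $h=h(e,v)$ and $q=x^*(e,v)$. Define
\[
\Phi_e=\big(h+\tfrac12-(K+1)q\big)^2+2(K+1)\big(q\,(-z)^++(1-q)(z-K)^+\big).
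\]
This is nonnegative and does not depend on the choice of endpoint. Let $\Phi=\sum_e\Phi_e$.

Decreasing $z$ by one changes $\Phi_e$ by exactly $-2h+2(K+1)q$ if $z\le K$, and by $2$ less than this if $z>K$. If both endpoints fire, then $\Phi_e$ does not change, while the two expressions $-2h+2(K+1)q$ add up to $2$. So a round changes $\Phi$ by at most the sum, over the firing vertices $v$, of
\[
-2h(v)+2(K+1)(1+\eta)c\ \le\ -2\big(h(v)-(K+3)c\big)\ \le\ -\frac{2h(v)}{K+4}.
\]

Step~3 and deletions do not increase $\Phi$. Between batches all balances lie in $[0,K]$. Thus an insertion adds at most $(K+1)^2$ to $\Phi$, and offline movement adds at most $2(K+1)^2$ per unit. Since $\Phi$ starts at zero, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
During a batch we represent balances implicitly, by $z_0$ and the number of firings of each vertex so far. Each vertex keeps $h(v)$ and a bag of the edges of which it holds at least one unit. We also keep the set of vertices above the threshold.

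The holdings of an edge change only if an endpoint with a positive holding fires. A round therefore only needs to \emph{scan} the bags of the firing vertices, which takes $O(h(v))$ steps for each. The resulting changes are grouped by a semisort and applied in $O(\log n)$ span. Once no vertex fires, we skip the remaining rounds.

For a scanned edge, $a(e,v)$ is computed from the rounds in which it was scanned. An edge that is not scanned in the batch has constant holdings and $a(e,v)=h(e,v)/K$, and we output exactly this value. So steps~3 and~4 touch only new edges and edges scanned in this batch or the previous one. Lemma~\ref{lem:pot} bounds the cost, Lemma~\ref{lem:out} bounds the loads, and the span is $O(\tau\log n)$ whp.
\end{proof}

\section{Maintaining Distinct Representatives}

In this section there are \emph{agents} and \emph{items}. Each agent has a list of distinct items, and must \emph{hold} one item from its list. No item may have two holders. A batch may insert agents, delete agents and replace list entries. We measure its size by the number of list entries affected.

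\begin{lemma}\label{lem:two}
If every list has $7$ items and every item is on at most $2$ lists, then an assignment can be maintained with cost $\lambda^{O(\lambda)}$ and span $O(\log^3n)$ whp.
\end{lemma}

\begin{proof}
We treat a change to a list as deleting and reinserting its agent. A deleted agent frees its item. An agent that holds no item is \emph{needy}.

Let $P$ be the multigraph on the agents with one edge for each item that is \emph{currently held} and is on two lists. The edge joins the two agents listing the item. Directing every edge away from its holder is a $1$-orientation. So Theorem~\ref{thm:frac}, with $c=1$ and $\eta=1/16$, maintains a fractional orientation $x$ of $P$ with loads below $2$.

After applying the batch to $P$, we run phases until no agent is needy. In a phase, $x$ is frozen and every needy agent starts a walk. A walk at a needy agent $a$ stops if some item on the list of $a$ is free. Otherwise all $7$ items are edges of $P$, and at least two of them have $x(e,a)\le1/3$. The agent picks one of two such items at random and \emph{steals} it. The previous holder becomes needy, and the walk continues there. Steals do not change $P$. When all walks have stopped, each needy agent requests a free item, and each requested item goes to one of its at most two requesters. We then update $P$ and $x$. The number of needy agents at least halves, so there are $O(\log n)$ phases.

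To analyze the walks, consider the start of a phase. Call $a$ the \emph{parent} of $a'$ if $a'\ne a$ holds an item on the list of $a$. Every agent has at most one parent, and needy agents have none. So the descendants of the needy agents form disjoint rooted trees. An agent never steals back the item it has just lost, because its share of that edge is at least $2/3$. Every other held item on its list is still with one of its children. Thus each walk descends its own tree, and walks do not interfere. Each step halves the size of the current subtree with probability at least $1/2$. All walks therefore stop within $O(\log n)$ steps whp, and a phase has span $O(\log^2n)$ whp.

For the cost, suppose there are $m$ agent insertions and deletions. Each changes $O(1)$ edges of $P$. The number of needy agents grows only by insertions, so at most $m$ requests succeed, and each adds at most one edge. Hence $P$ receives $O(m)$ updates, \emph{however many steals occur}. By Theorem~\ref{thm:frac}, maintaining $x$ takes $\lambda^{O(\lambda)}m$ steps.

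Finally, let $\Psi=\sum_{e\in E(P)}x(e,\text{holder of }e)\ge0$. A steal decreases $\Psi$ by at least $1/3$. Inserting an edge or changing its shares increases $\Psi$ by at most $1$. So there are $\lambda^{O(\lambda)}m$ steals.
\end{proof}

\begin{lemma}\label{lem:sdr}
Let $\Delta\ge2$ be a power of two. If every list has $7^{\log\Delta}\le\Delta^3$ items and every item is on at most $\Delta$ lists, then an assignment can be maintained with cost $\lambda^{O(\lambda\log\Delta)}$ and span $O(\log\Delta\log^3n)$ whp.
\end{lemma}

\begin{proof}
The case $\Delta=2$ is Lemma~\ref{lem:two}. For larger $\Delta$, give each item $\Delta$ seats, arranged in $\Delta/2$ pairs. A new list entry takes a free seat of its item and keeps it until the entry is removed. Split the positions of each list into groups of $7$.

Apply Lemma~\ref{lem:two} with the groups as agents and the pairs of seats as items. It selects one entry from each group, and at most one from each pair. The selected entries form lists of length $7^{\log(\Delta/2)}$, and each item is on at most $\Delta/2$ of them. Recurse on these lists. A change of selection changes one entry in the recursive instance. So over the $\log\Delta$ levels the costs multiply and the spans add.
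\end{proof}

\section{Dynamic Rounding}

\subsection{Splitting Along Trails}

The next lemma rounds a single bit. It allows some vertices an extra out-edge, provided that another designated vertex has room to pay for it. We write $[\cdot]$ for the indicator of a condition.

\begin{lemma}\label{lem:split}
Let $H$ be a batch-dynamic loopless multigraph of maximum degree at most $d$, where $d\ge2$. Some vertices have a \emph{sponsor}, which is a vertex (possibly the same one) and may change over time. Suppose that every edge has an endpoint with a sponsor, and that no vertex sponsors more than $d+1$ vertices.

One can maintain an orientation of $H$ and a set of \emph{marked} vertices with distinct sponsors such that the following holds. Calling the sponsors of marked vertices \emph{charged}, every vertex $v$ satisfies
\[
d^+(v)-[v\text{ marked}]\le
\begin{cases}\lfloor\deg_H(v)/2\rfloor&\text{if $v$ is charged,}\\ \lceil\deg_H(v)/2\rceil&\text{otherwise.}\end{cases}
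\]
The cost is $\lambda^{O(\lambda\log d)}$, and the span is $O(\log d\log^3n)$ whp.
\end{lemma}

\begin{proof}
Let $\Delta$ be the least power of two that is at least $2d(d+1)$, and let $L=\Delta^4+2$.

\emph{Trails.} We keep the edges partitioned into trails of three kinds. A \emph{cycle} is a closed trail with fewer than $L$ edges, and has no ends. A \emph{short} trail is an open trail with fewer than $L$ edges. A \emph{long} trail has between $L$ and $2L$ edges, and has two ends, which may be at the same vertex. The invariant is that each vertex carries at most one end of a short trail.

After a batch, dissolve every trail that lost an edge. Call its surviving edges, and the new edges, \emph{loose}. Collect the loose edges, together with the short trails that end at an endpoint of a loose edge. At each vertex, pair up the collected ends, leaving at most one unpaired. List ranking finds the resulting chains. A chain with at least $L$ edges is cut into long trails, and any other chain becomes a cycle or a short trail. This restores the invariant and touches $O(L^2)$ edges per update.

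\emph{Representatives.} The two end vertices of a short trail together form one item. Every other vertex is an item by itself. The agents are the long trails. An item is \emph{eligible} for a long trail if it contains the sponsor of a vertex that occurs in the interior of the trail. Fix one such occurrence as its \emph{witness}.

The vertices of an item sponsor at most $2(d+1)$ vertices, and these have at most $\Delta$ incident edges. So an item is eligible for at most $\Delta$ trails. A long trail has at least $L-2$ edges other than its first and last, and each has an endpoint with a sponsor. So it has at least $(L-2)/\Delta=\Delta^3$ eligible items. Each long trail lists $7^{\log\Delta}$ of them, and Lemma~\ref{lem:sdr} assigns distinct items to the long trails.

\emph{Orientation.} Direct each long trail from the witness of its item toward both ends, and mark the witness vertex. Since the items are distinct, no vertex is marked twice, and each item contains at most one charged vertex. Direct each short trail from one end to the other, finishing at its charged end if it has one. Direct each cycle consistently.

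Consider the out-degree minus the in-degree of $v$. A chosen witness contributes $2$, and any other passage of a trail contributes $0$. An end of a long trail contributes $-1$. The one possible end of a short trail contributes at most $1$, and contributes $-1$ if $v$ is charged. Hence $2d^+(v)-\deg_H(v)-2[v\text{ marked}]$ is at most $1$, and at most $0$ if $v$ is charged. This is the claimed inequality.

\emph{Cost.} A change to an edge or a sponsor affects $d^{O(1)}$ trails, items and list entries, which we rebuild. A change of assignment requires reorienting $O(L)$ edges. The bounds now follow from Lemma~\ref{lem:sdr}.
\end{proof}

\subsection{Rounding All Bits}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Each vertex $v$ that has an input share of at least $1/2$ on some edge fixes one such edge $e_v$. Let $p(v)$ be its other endpoint. Every edge has an endpoint on which $p$ is defined, and each vertex has at most $d$ preimages under $p$.

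Deterministic coin tossing~\cite{CV86,GPS88} colors the vertices with $\{1,\dots,6\}$ so that $v$ and $p(v)$ always differ. It starts from $O(\log n)$-bit identifiers and runs for $O(\lambda)$ rounds, in each of which the new color of $v$ depends only on the old colors of $v$ and $p(v)$. We store all rounds. A change to $p$ then affects $d^{O(\lambda)}$ stored colors, which we recompute in $O(\lambda\log n)$ span.

We maintain a pipeline of stages $i=J,J-1,\dots,1$. Stage $i$ receives shares that are multiples of $2^{-i}$, and outputs multiples of $2^{-(i-1)}$. In stage $i\in\{5,\dots,10\}$, the vertices of color $i-4$ are \emph{exempt}. No vertex is exempt in any other stage. An exempt vertex $v$ has sponsor $p(v)$ if this is defined, and no sponsor otherwise. Every other vertex sponsors itself. Since $v$ and $p(v)$ have different colors, exempt vertices sponsor no one and are never charged.

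Let $H_i$ consist of the edges whose shares are odd multiples of $2^{-i}$. Apply Lemma~\ref{lem:split} to $H_i$ with these sponsors. On each edge of $H_i$, round the share of the tail up and the share of the head down. Then each marked exempt vertex $v$ passes $2^{-(i-1)}$ of its share of $e_v$ to $p(v)$. This is always possible. The share starts at $1/2$ or more, and through stage $5$ it drops by at most $\sum_{i\ge5}(2^{-i}+2^{-(i-1)})=3/16$.

Let $u_i$ be $2^i$ times the load of a vertex $v$ before stage $i$, and let $u_0$ be its final out-degree. Then $u_i\equiv\deg_{H_i}(v)\pmod2$, and
\[
u_{i-1}=\frac{u_i-\deg_{H_i}(v)}2+d^+_{H_i}(v)-[v\text{ marked}]+[v\text{ charged}].
\]
This also holds for a marked vertex that sponsors itself, since the last two terms then cancel. Suppose the input load of $v$ is at most $k+2^{-10}$, and define its \emph{excess} $\xi_i=u_i-k2^i$. Lemma~\ref{lem:split} gives
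\[
\xi_{i-1}\le\lfloor\xi_i/2\rfloor+1\quad\text{always},\qquad\qquad \xi_{i-1}\le\lceil\xi_i/2\rceil\quad\text{if $v$ is exempt in stage $i$.}
\]

By the first inequality, stage $i$ adds at most $2^{-(i-1)}$ to the load. The stages $i\ge11$ therefore add less than $2^{-9}$ in total, so the integer $\xi_{10}$ is at most $2$. The first inequality preserves each of the bounds $\xi\le2$ and $\xi\le1$. In the stage where $v$ is exempt, the second inequality turns $\xi\le2$ into $\xi\le1$. Hence $\xi_0\le1$, that is, $d^+(v)\le k+1$.

Each stage depends only on the previous stage, the edges $e_v$ and the coloring. So the total cost is $d^{O(\lambda)}\big(\lambda^{O(\lambda\log d)}\big)^J=\lambda^{O(\lambda J\log d)}$, and the spans of the stages add.
\end{proof}

\subsection{Putting It Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $c\le n$. We may also assume $\eps\ge1/(2c)$, because smaller values give the same out-degree bound. Let $\eta=2^{-J}$ be the largest power of two that is at most $2^{-17}\eps$, and let $d=\eta^{-2}$. Maintain the fractional orientation of Theorem~\ref{thm:frac}.

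An edge with shares $1$ and $0$ is directed away from the endpoint with share $1$. Call the other edges \emph{split}. A split edge has share at least $\eta$ at both ends, so a vertex has at most $2c/\eta$ split edges. Each vertex distributes them among \emph{copies} of itself. Each copy gets at most $d$ of them, and all but one get exactly $d$. After a batch, we repack the new split edges and the copies that are not full at each affected vertex. This takes $O(d)$ steps per change. We apply Theorem~\ref{thm:round} to the graph of split edges on the copies.

Suppose $c\le8/\eps$. Then $2c/\eta\le d$, so each vertex has a single copy, and $9\eta c<2^{-10}$. If $v$ has share $1$ on $j$ edges, its copy has load at most $c-j+2^{-10}$. So $d^+(v)\le j+(c-j+1)=c+1\le\lceil(1+\eps)c\rceil$.

Suppose $c>8/\eps$. By Theorem~\ref{thm:round}, the out-degree of each copy is less than its load plus $2$. A vertex has at most $1+2c\eta$ copies. So
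\[
d^+(v)\le(1+9\eta)c+2+4c\eta\le(1+13\eta+\eps/4)c\le(1+\eps)c .
\]

Since $J$ and $\log d$ are $O(\log(1/\eps))$, the total cost is
\[
(\lambda/\eta)^{O(\lambda)}\cdot d\cdot\lambda^{O(\lambda J\log d)}=\lambda^{O(\lambda\log^2(1/\eps))}.
\]
The span is $O(\eps^{-3}\log^2n+\log^2(1/\eps)\log^3n)$ whp. The claims about flips, expected work, adaptive adversaries and the sequential version follow from the definition of cost.
\end{proof}

\section{Conclusion}

For a known constant arboricity bound $c$, out-degree $c+1$ can be maintained in almost constant amortized time, sequentially and in parallel. Three questions remain.
\begin{enumerate}
\item Can $2^{O(\lambda\log\lambda)}$ be reduced to $2^{O(\lambda)}$ at out-degree $c+1$? Can the dependence on $c$ be made polynomial while the dependence on $n$ stays almost constant?
\item Our rounding uses almost a full unit of slack. If the maximum subgraph density is at most $k-\gamma$ for a small constant $\gamma>0$, can a $k$-orientation be maintained as quickly?
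\item Is sublogarithmic \emph{worst-case} time possible at out-degree $c+1$? The counter games of~\cite{BB20,BBD26} add a logarithmic term to the out-degree, so a different method would be needed.
\end{enumerate}

\end{document}
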